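\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{xspace}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\MEB}{\ensuremath{\mathrm{MEB}}\xspace}
\newcommand{\safeMEB}{\ensuremath{\mathrm{safeMEB}}\xspace}
\newcommand{\Conv}{\mathrm{Conv}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Two Faults for Free:\\ The Exact Resilience of Minimum Enclosing Ball Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A server receives $n$ vectors in $\R^d$, up to $t$ of which come from Byzantine clients. Minimum enclosing ball (\MEB) validity asks for an output in the smallest ball around the honest vectors. It was proposed as an alternative to convex validity, which needs $n>(d+1)t$ and so tolerates no fault at all when the model has more parameters than there are clients. We ask how many faults exact \MEB validity tolerates when the dimension is arbitrarily large. The answer is two. For any five or more points in a Euclidean space, the minimum enclosing balls of all subsets that omit at most two points have a common point. No number of points suffices if three may be omitted.
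More generally, we determine the resilience for all parameters: for $t\ge2$, \MEB validity is achievable if and only if $n\ge(d+1)(t-2)+5$, and for $t=1$ if and only if $n\ge3$. This improves the known sufficient condition $n>(d+1)t$ in every dimension $d\ge2$, and it corrects a previously stated impossibility bound in every dimension $d\ge3$. Finally, we show that an asynchronous server needs $n>(d+2)t$, exactly as for convex validity.
\end{abstract}

\section{Introduction}

In federated learning, a server repeatedly combines the updates of many clients into one vector. Some clients may be \emph{Byzantine} and report arbitrary updates, and robust aggregation rules are meant to limit their influence~\cite{krum,yin}. A \emph{validity condition} makes this aim precise without assumptions on the data. It assigns a region to the honest inputs and requires the output to lie there. The classical region is the convex hull, and an output in the convex hull can be guaranteed if and only if $n>(d+1)t$~\cite{vg,mhvg}.

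Cambus, Melnyk, Milentijevi\'c and Schmid~\cite{cmms} proposed to use the minimum enclosing ball of the honest inputs instead. This ball contains the convex hull, so $n>(d+1)t$ remains sufficient. In the other direction, they state that the condition cannot be met if $n\le(d+1)t-d$ and $t\ge d-1$. They therefore turn to a relaxation in which the radius is multiplied by a factor $c>1$, and subsequent work has done the same~\cite{ms}.

The assumption $t\ge d-1$ describes a system with about as many faulty clients as model parameters, or more. Federated learning usually operates at the opposite end, where $d$ is much larger than $n$. There, convex validity is unattainable even for $t=1$, because the facets of a simplex have no common point. The balls around these facets are full-dimensional, however, and overlap far more than the facets do. This suggests the following question.

\begin{center}
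\emph{How many Byzantine clients can exact \MEB validity tolerate\\ if the dimension is arbitrarily large?}
\end{center}

One might expect the answer to be zero, as for convex validity, or to grow with $n$. We show that it is exactly two for every $n\ge5$. Each further fault then costs $d+1$ additional clients, just as it does for convex validity. Define
\begin{equation}\label{eq:N}
N(d,t)=\begin{cases}3 & \text{if } t=1,\\ (d+1)(t-2)+5 & \text{if } t\ge2.\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $n>t\ge1$. There is an aggregation rule for $n$ vectors in $\R^d$ that satisfies \MEB validity against up to $t$ Byzantine clients if and only if $n\ge N(d,t)$.
\end{theorem}

\noindent\textbf{Our contributions:}

\begin{enumerate}
\item \textbf{A lower bound for all parameters.} In Section~\ref{sec:lower}, we show that \MEB validity fails whenever $n<N(d,t)$, with no assumption relating $t$ to $d$. The construction is a chain of balls whose centers move by rapidly decreasing steps in orthogonal directions. It needs only three faults, whatever the dimension.

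\item \textbf{Exact validity below the Helly bound.} In Section~\ref{sec:upper}, we prove that $n\ge N(d,t)$ suffices. This is the main part of the work. The proof rests on a second-moment inequality that holds for minimum enclosing balls, and on a charging argument that distributes each client among the balls that exclude it. For $t=2$, the number of clients known to suffice drops from $2d+3$ to $5$.

\item \textbf{An exact comparison with convex validity.} In Section~\ref{sec:relations}, we conclude that \MEB validity tolerates at most two more faults than convex validity. We also determine the threshold for synchronous agreement without a server, and we show that the advantage disappears under asynchrony. Table~\ref{tab:summary} lists these thresholds.
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Setting & Convex validity (cf.~\cite{vg,mhvg}) & \MEB validity (this work)\\
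\midrule
Synchronous server & $(d+1)t+1$ & $N(d,t)$\\
Synchronous, no server & $\max\{3t+1,(d+1)t+1\}$ & $\max\{3t+1,N(d,t)\}$\\
Asynchronous server & $(d+2)t+1$ & $(d+2)t+1$\\
\bottomrule
\end{tabular}
\caption{The number of nodes that is necessary and sufficient to tolerate $t\ge1$ faults.}
\label{tab:summary}
\end{table}

\section{Background and Related Work}\label{sec:related}

\noindent\textbf{Validity conditions for vector aggregation.}
The resilience of convex validity was determined by Mendes, Herlihy, Vaidya and Garg~\cite{mh,vg,mhvg}. Sufficiency follows from Helly's theorem: if $n>(d+1)t$, then any $d+1$ sets of $n-t$ clients share a client. Xiang and Vaidya~\cite{xv} study relaxations of the convex hull. \MEB validity, its safe area and the MinMax-\MEB rule are due to~\cite{cmms}. Milentijevi\'c and Schmid~\cite{ms} carry the condition over to approximate agreement. They use Helly's theorem when $n>(d+1)t$. For smaller $n$, they prove that a family of balls, any $\beta$ of which intersect, has a common point after inflation by $\sqrt{\beta/(\beta-1)}$. Minsker's analysis of the geometric median~\cite{minsker} also gives a dimension-free factor that tends to $1$ as $t/n\to0$. Both factors are strictly larger than $1$. Melnyk~\cite{melnyk} uses enclosing balls to speed up approximate agreement under convex validity. We are not aware of an earlier guarantee of exact \MEB validity for any $n\le(d+1)t$.

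\smallskip
\noindent\textbf{The earlier impossibility bound.}
Theorem~4.3 of~\cite{cmms} states impossibility for $n\le(d+1)t-d$ and $t\ge d-1$. For $t\ge2$ we have $N(d,t)=(d+1)t-2d+3$. Our result thus confirms that statement in the plane and shows that it is tight there for $t\ge2$. For $d\ge3$, our result contradicts it in the range $(d+1)t-2d+3\le n\le(d+1)t-d$. The discrepancy comes from a count in the construction of~\cite{cmms}. Each of its $d+1$ balls is given one additional input to make it a minimum enclosing ball. Each of the $d$ unit balls then excludes the $d$ additional inputs of the other balls, together with a cluster of at least $t-2$ inputs. For $d\ge3$ this is more than $t$ inputs, so these balls cannot be the honest ball. Our construction keeps one idea from~\cite{cmms}, namely that a distant input makes a ball act as a half-space. The results of~\cite{cmms} on the relaxed condition do not depend on this bound.

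\smallskip
\noindent\textbf{Intersection theorems without dimension.}
The no-dimension Helly and centerpoint theorems of Adiprasito, B\'ar\'any, Mustafa and Terpai~\cite{abmt} remove the dependence on $d$ at the price of an additive error. Exact statements are known for balls that have two input points as a diameter~\cite{magsob,ppv}. In particular, Pirahmad, Polyanskii and Vasilevskii~\cite{ppv} show that every point set of even size has a perfect matching whose diametral balls intersect. This does not yield \MEB validity, since the diametral ball of two honest points may extend beyond the honest \MEB. The first step of our proof minimizes the largest power of a point with respect to the balls and balances the active centers. This step is standard, and versions of it appear in~\cite{ppv,ms}.

\section{Model}\label{sec:model}

We work in the client-server model of~\cite{cmms}. Each node (client) $i\in[n]$ sends a vector $v_i\in\R^d$, and different nodes may send equal vectors. An unknown set $H\subseteq[n]$ with $|H|\ge n-t$ is honest. The server applies a deterministic rule to $P=(v_1,\dots,v_n)$. Balls are closed and Euclidean, and may have radius zero. We write $\MEB(X)$ for the unique smallest ball containing a finite non-empty set $X$. For a set of nodes $T$, we abbreviate $\MEB(T)=\MEB(\{v_i:i\in T\})$.

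\begin{definition}[\MEB validity~\cite{cmms}]
A rule satisfies \MEB validity if its output belongs to $\MEB(H)$ for every $P$ and every $H\subseteq[n]$ with $|H|\ge n-t$.
\end{definition}

\begin{definition}[Safe areas~\cite{cmms,ms}]
The balls $\MEB(T)$ with $|T|\ge n-t$ are called candidate balls. We set
\[
\safeMEB_t(P)=\bigcap_{|T|=n-t}\MEB(T),\qquad \safeMEB_{\le t}(P)=\bigcap_{|T|\ge n-t}\MEB(T).
\]
\end{definition}

A valid rule exists exactly when $\safeMEB_{\le t}(P)\neq\emptyset$ for all $P$. We distinguish the two areas because $T\subseteq T'$ does not imply $\MEB(T)\subseteq\MEB(T')$. Our lower bound makes the larger area empty, and our upper bound finds a point in the smaller one. The threshold is therefore the same for both.

We use the classical optimality condition for minimum enclosing balls.

\begin{lemma}[see, e.g.,~\cite{eh}]\label{lem:support}
A ball that contains a finite set $X$ equals $\MEB(X)$ if and only if its center is a convex combination of points of $X$ on its boundary.
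\end{lemma}

By Carath\'eodory's theorem, at most $d+1$ points are needed in this combination.

\section{Necessary number of nodes for \MEB validity}\label{sec:lower}

In this section, we construct inputs with an empty safe area for every $n<N(d,t)$. We first record the effect of one distant input.

\begin{lemma}\label{lem:far}
Let $u$ be a unit vector and let $Y$ be a finite subset of the open half-space $\{x:\ip{x}{u}<0\}$. For all sufficiently large $R$, the ball $\MEB(Y\cup\{-Ru\})$ is contained in this half-space.
\end{lemma}
\begin{proof}
Choose $0<\eta\le L$ such that $\ip{y}{u}\le-\eta$ and $\|y\|\le L$ for all $y\in Y$, and let $R>L$. The $u$-coordinates of all points of $Y\cup\{-Ru\}$ lie in $[-R,-\eta]$. Hence their distance from $-\frac{R+\eta}{2}u$ is at most
\[
\sqrt{\tfrac14(R-\eta)^2+L^2}\le\frac{R-\eta}{2}+\frac{L^2}{R-\eta}.
\]
This bounds the radius of the minimum enclosing ball. Since that ball contains $-Ru$, each of its points $x$ satisfies $\ip{x}{u}\le-\eta+2L^2/(R-\eta)$, which is negative for large $R$.
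\end{proof}

The next lemma provides $d$ balls that share their defining points, in such a way that each ball excludes at most two of these points.

\begin{lemma}\label{lem:chain}
For every $d\ge2$, there are balls $B_1,\dots,B_d$, points $x_0,\dots,x_{d-1},y_1,\dots,y_d$ and a vector $w\ne0$ in $\R^d$ with the following properties.
\begin{enumerate}
\item[(a)] $B_k=\MEB(\{0,x_0,\dots,x_{k-1}\})$ for every $k\in[d]$.
\item[(b)] $B_k$ contains every $x_j$ with $j\notin\{k,k+1\}$ and every $y_j$ with $j\neq k$.
\item[(c)] Every point of $B_1\cap\dots\cap B_d$ has a non-negative inner product with $w$, whereas the points $x_2,\dots,x_{d-1},y_1,\dots,y_d$ have a negative one.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $e_1,\dots,e_d$ be the standard basis, and let $\varepsilon_1,\dots,\varepsilon_d\in(0,1]$ be numbers that we fix below. Let $B_k$ be the ball with center $c_k=\sum_{l\le k}\varepsilon_le_l$ and radius $\|c_k\|$, and put $w=\sum_kc_k$.

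We specify points through an inversion. For $s\in\R^d$ other than $(1,\dots,1)$, let $z(s)\ne0$ be the vector with $\ip{z(s)}{c_k}=1-s_k$ for all $k$. Its coordinates are $z(s)_l=(s_{l-1}-s_l)/\varepsilon_l$, where $s_0=1$. The point $x=x(s)=2z(s)/\|z(s)\|^2$ satisfies $2x=\|x\|^2z(s)$, and therefore
\begin{equation}\label{eq:inversion}
\|x-c_k\|^2-\|c_k\|^2=\|x\|^2s_k,\qquad 2\ip{x}{w}=\|x\|^2\Big(d-\sum_{k=1}^ds_k\Big).
\end{equation}
Define
\begin{gather*}
x_0=x(0),\qquad x_1=x(\varepsilon_2e_1),\qquad x_j=x(2d\,e_{j-1}+\varepsilon_{j+1}e_j)\quad(2\le j\le d-1),\\
y_k=x(2d\,e_k)\quad(1\le k\le d).
\end{gather*}
Property (b) and the second half of (c) can be read off from~\eqref{eq:inversion}. The first half of (c) holds because $\ip{x}{c_k}\ge0$ for all $x\in B_k$. Equation~\eqref{eq:inversion} also shows that $0,x_0,\dots,x_{k-1}$ lie on the boundary of $B_k$.

Let $E_k=\mathrm{span}(e_1,\dots,e_k)$ and $\Delta_k=\Conv\{0,x_0,\dots,x_{k-1}\}$. The point $x_j$ lies in $E_{j+1}$ and depends only on $\varepsilon_1,\dots,\varepsilon_{j+1}$. We choose the $\varepsilon_k$ one at a time so that $c_k$ is an interior point of $\Delta_k$ in $E_k$. By Lemma~\ref{lem:support}, this gives (a).

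Take $\varepsilon_1=1$. Then $x_0=2e_1$, and $c_1$ is the midpoint of $\Delta_1$. Suppose that $\varepsilon_1,\dots,\varepsilon_k$ have been fixed for some $k<d$, and let $\varepsilon_{k+1}\to0$. The vector $z$ that defines $x_k$ converges, and its $(k+1)$-st coordinate is always $1$. Hence $x_k$ converges to a point whose $(k+1)$-st coordinate is positive. It follows that $\omega=\varepsilon_{k+1}/\ip{x_k}{e_{k+1}}$ is positive and tends to $0$. The point
\[
c'=\frac{c_{k+1}-\omega x_k}{1-\omega}
\]
lies in $E_k$ and tends to $c_k$. For small $\varepsilon_{k+1}$, we thus have $0<\omega<1$, and $c'$ is an interior point of $\Delta_k$ in $E_k$. Then $c_{k+1}=(1-\omega)c'+\omega x_k$ is an interior point of the pyramid $\Delta_{k+1}$ in $E_{k+1}$.
\end{proof}

\begin{theorem}\label{thm:lower}
If $t<n<N(d,t)$, then there are $n$ inputs $P$ in $\R^d$ with $\safeMEB_t(P)=\emptyset$.
\end{theorem}
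\begin{proof}
If $n\le2t$, place $n-t$ nodes at one point and $t$ nodes at another. Each of the two points is then the \MEB of some $n-t$ nodes. This covers all cases with $t\le2$ or $d=1$.

Now let $t\ge3$ and $2t<n\le(d+1)(t-2)+4$. A counterexample in a subspace remains one in $\R^d$: all centers lie in the subspace, so the projection of a common point would also be a common point. We may therefore assume that $d$ is the smallest dimension with $n\le(d+1)(t-2)+4$. Then $d\ge2$ and
\[
n=(d+1)(t-2)+4-g\qquad\text{for some } 0\le g\le t-3.
\]

Take the configuration of Lemma~\ref{lem:chain}, let $b=-Rw$ for a large $R$, and place the nodes as follows.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Position & $b,x_0,\dots,x_{d-1}$ & $0$ & $y_1,\dots,y_{d-2}$ & $y_{d-1}$ & $y_d$\\
\midrule
Nodes at each position & $1$ & $t-2-g$ & $t-3$ & $t-2$ & $t-1$\\
\bottomrule
\end{tabular}
\end{center}
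The total is $(d+1)+(t-2-g)+d(t-3)+3=n$, and at least one node is at the origin. Let $B_0$ be the \MEB of all nodes except those placed at $0$, $x_0$ and $x_1$. By Lemmas~\ref{lem:far} and~\ref{lem:chain}(c), for large $R$ we have $\ip{x}{w}<0$ on $B_0$, and hence $B_0\cap B_1\cap\dots\cap B_d=\emptyset$.

The ball $B_0$ excludes at most $t$ nodes by definition. For $k\ge1$, the ball $B_k$ can exclude only the node at $b$, the nodes at $y_k$, and the nodes at those of $x_k,x_{k+1}$ that exist. Both exist for $k\le d-2$, one exists for $k=d-1$, and none exists for $k=d$. In each case, at most $t$ nodes are excluded.

Thus each of $B_0,\dots,B_d$ contains at least $n-t$ nodes, and it is the \MEB of at most $d+1$ of them. Since $n-t\ge(d-1)(t-2)+3>d+1$, we can extend these defining nodes to a set of exactly $n-t$ nodes inside the ball, which has the same \MEB. So all $d+1$ balls occur in the intersection that defines $\safeMEB_t(P)$.
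\end{proof}

\section{Optimal resilience for \MEB validity}\label{sec:upper}

We now show that the construction above cannot be improved by a single node.

\begin{theorem}\label{thm:upper}
If $n\ge N(d,t)$, then $\safeMEB_{\le t}(P)\neq\emptyset$ for every family $P$ of $n$ inputs in $\R^d$.
\end{theorem}

If $m$ candidate balls have no common point, then every node is excluded by one of them, and so $n\le mt$. This is all that the Helly argument uses. We will split each node fractionally among the balls that exclude it, and show that the two smallest shares of all balls add up to less than $5$. This gives $n<m(t-2)+5$. We begin by selecting the balls.

\begin{lemma}\label{lem:normal}
Suppose that a finite family of balls in $\R^d$ has no common point. After a translation, it contains balls $B_1,\dots,B_m$, with $2\le m\le d+1$, centers $c_k$ and radii $r_k$, such that
\[
\|c_k\|^2-r_k^2=\delta\quad\text{for all }k\in[m],\qquad\sum_k\lambda_kc_k=0,\qquad\sum_k\lambda_k=1
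\]
for some $\delta>0$ and $\lambda_1,\dots,\lambda_m>0$. If $m\ge3$, any two of these centers are linearly independent.
\end{lemma}
\begin{proof}
Minimize over $y$ the maximum of $\|y-c\|^2-r^2$, taken over the centers $c$ and radii $r$ of the family. The minimum $\delta$ is attained, and it is positive because there is no common point. Translate the minimizer to the origin, and call a ball active if $\|c\|^2-r^2=\delta$. The origin lies in the convex hull of the active centers. Otherwise, some direction has a positive inner product with all of them, and a small step in that direction lowers the maximum.

Take a minimal set of active balls whose centers have the origin in their convex hull. By Carath\'eodory's theorem, these centers are affinely independent, and the coefficients $\lambda_k$ are positive. Active centers are non-zero, so $2\le m\le d+1$. By affine independence, every linear dependence among the $c_k$ is a multiple of $\lambda$. A non-trivial one therefore involves all $m$ centers.
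\end{proof}

Until the end of the proof of Theorem~\ref{thm:upper}, assume that $\safeMEB_{\le t}(P)=\emptyset$, and fix candidate balls $B_1,\dots,B_m$ as in Lemma~\ref{lem:normal}. Define the \emph{normalized power} of node $i$ with respect to $B_k$ by
\[
p_k(i)=\frac{\|v_i-c_k\|^2-r_k^2}{\|v_i\|^2+\delta}=1-\frac{2\ip{v_i}{c_k}}{\|v_i\|^2+\delta}.
\]
Then
\begin{equation}\label{eq:bary}
\sum_k\lambda_kp_k(i)=1\qquad\text{for every node } i.
\end{equation}
The set $S_k=\{i:p_k(i)>0\}$ consists of the nodes outside $B_k$, so $|S_k|\le t$. By~\eqref{eq:bary}, the set $M(i)=\{k:i\in S_k\}$ is non-empty for every $i$. If $m=2$, this already gives $n\le2t<N(d,t)$. From now on, we assume $m\ge3$.

\paragraph{Moments of the normalized power.}
The following lemma is the only place where we use that the balls are minimum enclosing balls.

\begin{lemma}\label{lem:moments}
For each $j\in[m]$, there are weights $\alpha_j(i)\ge0$ that vanish unless $p_j(i)=0$, such that for all $k\ne j$,
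\[
\sum_i\alpha_j(i)=\|c_j\|^2,\qquad\sum_i\alpha_j(i)p_k(i)=\ip{c_j}{c_j-c_k},\qquad\sum_i\alpha_j(i)p_k(i)^2<\|c_j-c_k\|^2.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:support}, we can write $c_j=\sum_i\mu_iv_i$, where $\mu$ is a probability distribution on the nodes with $p_j(i)=0$. All sums below run over these nodes. For them,
\[
h_i:=\ip{v_i}{c_j}=\tfrac12(\|v_i\|^2+\delta)>0\qquad\text{and}\qquad p_k(i)=\frac{\ip{v_i}{c_j-c_k}}{h_i}.
\]
Set $\alpha_j(i)=\mu_ih_i$. The two equalities follow immediately.

For the inequality, write $c_j-c_k=\kappa c_j+w$ with $w\perp c_j$. We have $w\ne0$, because $c_j$ and $c_k$ are linearly independent. Since $\sum_i\mu_i\ip{v_i}{w}=0$,
\[
\sum_i\alpha_j(i)p_k(i)^2=\sum_i\mu_i\frac{(\kappa h_i+\ip{v_i}{w})^2}{h_i}=\kappa^2\|c_j\|^2+\sum_i\mu_i\frac{\ip{v_i}{w}^2}{h_i}.
\]
The component of $v_i$ orthogonal to $c_j$ has squared length $2h_i-\delta-h_i^2/\|c_j\|^2$. By the Cauchy--Schwarz inequality and $\delta>0$, the last sum is strictly smaller than
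\[
\|w\|^2\sum_i\mu_i\Big(2-\frac{h_i}{\|c_j\|^2}\Big)=\|w\|^2.
\]
Finally, $\kappa^2\|c_j\|^2+\|w\|^2=\|c_j-c_k\|^2$.
\end{proof}

We draw two consequences. The first concerns a pair of balls, and the second concerns all of them together.

\begin{lemma}\label{lem:pair}
Let $j\neq k$ and $s_j,s_k>0$. If $p_k\ge s_k$ on $S_k\setminus S_j$ and $p_j\ge s_j$ on $S_j\setminus S_k$, then $1/s_j+1/s_k>1$.
\end{lemma}
\begin{proof}
A node $i$ with $\alpha_j(i)>0$ is not in $S_j$. Hence $p_k(i)\le0$ or $p_k(i)\ge s_k$, and in both cases $p_k(i)\le p_k(i)^2/s_k$. Lemma~\ref{lem:moments} gives $\ip{c_j}{c_j-c_k}<\|c_j-c_k\|^2/s_k$. By symmetry, $\ip{c_k}{c_k-c_j}<\|c_j-c_k\|^2/s_j$. The two left-hand sides add up to $\|c_j-c_k\|^2>0$.
\end{proof}

\begin{lemma}\label{lem:dist}
There is a probability distribution on the nodes under which $\E[p_k]=1$ for all $k$, and $\E\big[\sum_k\lambda_kp_k^2\big]<2$.
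\end{lemma}
\begin{proof}
Let $\rho=\sum_j\lambda_j\|c_j\|^2$, and give node $i$ the probability $\rho^{-1}\sum_j\lambda_j\alpha_j(i)$. Recall that $p_k$ vanishes on the support of $\alpha_k$. Using Lemma~\ref{lem:moments} and $\sum_j\lambda_jc_j=0$, we obtain
\[
\rho\,\E[p_k]=\sum_j\lambda_j\ip{c_j}{c_j-c_k}=\rho,\qquad\rho\,\E\Big[\sum_k\lambda_kp_k^2\Big]<\sum_{j,k}\lambda_j\lambda_k\|c_j-c_k\|^2=2\rho.\qedhere
\]
\end{proof}

\paragraph{Charging the nodes to the balls.}
All expectations below refer to the distribution of Lemma~\ref{lem:dist}, and $x^+$ denotes $\max\{x,0\}$. For a node $i$ and $k\in M(i)$, define
\[
Z(i)=\sum_{j\in M(i)}\lambda_jp_j(i),\qquad\sigma_k(i)=\frac{\lambda_kp_k(i)}{Z(i)}.
\]
We call $\sigma_k(i)$ the \emph{share} of node $i$ that is charged to $B_k$. By~\eqref{eq:bary}, $Z(i)\ge1$, so $\sigma_k(i)\le\min\{1,\lambda_kp_k(i)\}$. The shares of each node add up to $1$. Hence
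\[
n=\sum_kL_k,\qquad\text{where}\quad L_k=\sum_{i\in S_k}\sigma_k(i).
\]
To average over $S_k$, we use the function $q_k=p_k^+/\E[p_k^+]$. It vanishes outside $S_k$ and has expectation $1$. Moreover, $0\le q_k\le p_k^+$, because $\E[p_k^+]\ge\E[p_k]=1$.

These definitions settle the case $t=1$. There, each $S_k$ is a single node, so $L_k=\E[q_k\sigma_k]\le\lambda_k\E[p_k^2]$. Summing over $k$ gives $n<2<N(d,1)$.

Now let $t\ge2$. For $k\in[m]$ and $i\in S_k$, put
\[
\theta_k=\min\Big(\Big\{\frac1{\lambda_k}\Big\}\cup\{p_k(i'):i'\in S_k\}\Big),\qquad
\tau_k(i)=\min\Big(\Big\{\frac1{\lambda_k}\Big\}\cup\{p_k(i'):i'\in S_k\setminus\{i\}\}\Big).
\]
These numbers are positive, and $\theta_k=\min\{p_k(i),\tau_k(i)\}$. For every $i\in S_k$,
\begin{equation}\label{eq:load}
L_k\le t-2+\sigma_k(i)+\lambda_k\tau_k(i).
\end{equation}
Indeed, $S_k$ has at most $t-1$ nodes other than $i$, each with a share of at most $1$. This proves~\eqref{eq:load} if $\tau_k(i)=1/\lambda_k$. Otherwise, one of these nodes has a share of at most $\lambda_k\tau_k(i)$, and~\eqref{eq:load} follows as well.

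Put $\gamma_k=\lambda_kq_k$, and define three functions of a node $i$, where all sums run over $k\in M(i)$:
\[
\Gamma=\sum_k\gamma_k,\qquad Q=\sum_k\gamma_kp_k,\qquad G=\sum_k\gamma_k(\tau_k-1)-Q\Big(1-\frac1Z\Big).
\]
We multiply~\eqref{eq:load} by $q_k(i)$, take the expectation over $i$, and sum over $k$. Since $\sum_kq_k\sigma_k=Q/Z$, this yields
\begin{equation}\label{eq:count}
n-m(t-2)\le\E[Q]+\E[\Gamma]+\E[G]<3+\E[G].
\end{equation}
The last step uses $\E[\Gamma]=\sum_k\lambda_k=1$ and $\E[Q]\le\E[\sum_k\lambda_kp_k^2]<2$. It remains to show that $\E[G]\le2$. We first bound $G$ at a single node.

\begin{lemma}\label{lem:pointwise}
If $G(i)>1$, then there is an index $k\in M(i)$ with $G(i)\le\min\{q_k(i),\theta_k\}$.
\end{lemma}
\begin{proof}
We omit the argument $i$. Since $q_k\le p_k$ for $k\in M(i)$, we have $\Gamma\le Z$. With the Cauchy--Schwarz inequality, we also get $Q\ge\sum_k\lambda_kq_k^2\ge\Gamma^2$. If $\Gamma>1$, it follows that $Q(1-1/Z)\ge\Gamma^2(1-1/\Gamma)\ge\Gamma-1$. In all cases, therefore,
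\begin{equation}\label{eq:saving}
Q\Big(1-\frac1Z\Big)\ge(\Gamma-1)^+.
\end{equation}
If $\tau_k\le2$ held for all $k\in M(i)$, we would get $G\le\Gamma-(\Gamma-1)^+\le1$. So there is an index $k\in M(i)$ with $a:=\tau_k-1>1$. We show that this index has the required property.

Let $j\in M(i)\setminus\{k\}$. Node $i$ lies in both $S_j$ and $S_k$, so Lemma~\ref{lem:pair} applies with $s_j=\tau_j$ and $s_k=\tau_k$. It gives $\tau_j-1<1/a$. Writing $\nu=\Gamma-\gamma_k$, we obtain
\begin{equation}\label{eq:Y}
G\le Y-Q\Big(1-\frac1Z\Big),\qquad\text{where}\quad Y=a\gamma_k+\frac{\nu}{a}=\Big(1-\frac1a\Big)\gamma_k\tau_k+\frac{\Gamma}{a}.
\end{equation}
We have $\gamma_k\tau_k=q_k\lambda_k\tau_k\le q_k$ and $\Gamma/a-(\Gamma-1)^+\le1/a$. Thus~\eqref{eq:saving} and~\eqref{eq:Y} imply
\[
G\le\Big(1-\frac1a\Big)q_k+\frac1a\le\max\{q_k,1\}.
\]
As $G>1$, we conclude that $G\le q_k$.

If $p_k\le\tau_k$, then $q_k\le p_k=\theta_k$, and we are done. Suppose that $p_k>\tau_k$. Then $\theta_k=a+1$, and it is enough to show that $G\le a$. Note that $Y\le a\Gamma$. If $\Gamma\le1$, then $G\le Y\le a$. If $\Gamma>1$, then $\gamma_k>1-\nu$. Applying the Cauchy--Schwarz inequality to the terms of $Q$ with index other than $k$, we find
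\[
Q\ge\gamma_k(a+1)+\nu^2\ge a\gamma_k+1-\nu+\nu^2\ge a\gamma_k+\nu\ge Y.
\]
Now~\eqref{eq:Y} gives $G\le Y/Z\le a\Gamma/Z\le a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We assumed that the safe area is empty, and we have to show that $n<N(d,t)$. The cases $m=2$ and $t=1$ were treated above. In the remaining case, we claim that $\E[G]\le2$.

If $\theta_k\le2$ for all $k$, then $G\le2$ at every node by Lemma~\ref{lem:pointwise}. Otherwise, choose $\ell$ with $\theta:=\theta_\ell>2$, and let $\theta^*=\theta/(\theta-1)\in(1,2)$. For $k\ne\ell$, Lemma~\ref{lem:pair} with $s_\ell=\theta$ and $s_k=\theta_k$ gives $\theta_k<\theta^*$. By Lemma~\ref{lem:pointwise}, every node thus satisfies
\[
G\le\theta^*\qquad\text{or}\qquad G\le\min\{q_\ell,\theta\}.
\]
Consider the increasing affine function $\varphi(q)=\theta^*+(2-\theta^*)q$. We have $\varphi(0)=\theta^*>0$, and $\varphi(\theta)=\theta$ because $\theta\theta^*=\theta+\theta^*$. Hence $\varphi(q)\ge\theta^*$ and $\varphi(q)\ge\min\{q,\theta\}$ for all $q\ge0$. It follows that $G\le\varphi(q_\ell)$ at every node. Since $\E[q_\ell]=1$, we get $\E[G]\le\varphi(1)=2$, as claimed.

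By~\eqref{eq:count}, $n<m(t-2)+5\le(d+1)(t-2)+5=N(d,t)$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together prove Theorem~\ref{thm:main}. An existing rule attains the threshold. MinMax-\MEB~\cite{cmms} returns the center of a candidate ball of radius zero if there is one. Otherwise, it minimizes the largest distance to a candidate ball, measured relative to the radius of that ball. In both cases, it returns a common point of the balls whenever one exists.

\begin{corollary}\label{cor:minmax}
MinMax-\MEB, run on all sets of at least $n-t$ nodes, satisfies exact \MEB validity whenever $n\ge N(d,t)$. In particular, for $t=2$ and $n\ge5$ it is exactly valid in every dimension. In this case, it computes $O(n^2)$ minimum enclosing balls and solves one convex program.
\end{corollary}

\section{Relation to convex validity}\label{sec:relations}

We can now say precisely how much resilience is gained by replacing the convex hull with the minimum enclosing ball. Solving $n\ge N(d,t)$ and $n>(d+1)t$ for $t$ gives the following.

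\begin{corollary}
For $n\ge5$, the largest number of faults that can be tolerated is
\[
2+\Big\lfloor\frac{n-5}{d+1}\Big\rfloor\quad\text{for \MEB validity,}\qquad\Big\lfloor\frac{n-1}{d+1}\Big\rfloor\quad\text{for convex validity.}
\]
The difference is at most two, and it is at least one if $d\ge3$. For $d\ge n-1$, the two numbers are $2$ and $0$.
\end{corollary}

Next, we remove the server. Consider a synchronous complete network without signatures, in which all honest nodes must decide deterministically on the same vector. We use two results of Pease, Shostak and Lamport~\cite{psl} for this model. If $n>3t$, the honest nodes can agree on a list with one value per node, in which the entry of every honest node is its input. If $n\le3t$, Byzantine agreement is impossible. As usual, we assume $n\ge t+2$, so that there are at least two honest nodes.

\begin{corollary}
Synchronous agreement with \MEB validity is solvable if and only if $n\ge\max\{3t+1,N(d,t)\}$. In particular, seven nodes tolerate two faults in every dimension.
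\end{corollary}
\begin{proof}
If the inequality holds, the nodes agree on a list of inputs and apply the rule of Corollary~\ref{cor:minmax} to it, with fixed tie-breaking.

Conversely, \MEB validity forces the output to equal the honest input if all honest inputs are equal. It therefore solves binary Byzantine agreement, and $n>3t$. Now let all nodes follow the protocol on inputs $P$, and let $y$ be their decision. Every set of $n-t$ nodes could be the honest set of this execution, so $y\in\safeMEB_t(P)$. Theorem~\ref{thm:lower} gives $n\ge N(d,t)$.
\end{proof}

Finally, we consider an asynchronous server. The vectors of honest nodes arrive after arbitrary finite delays, and Byzantine nodes may remain silent. The server must eventually produce an output, and validity refers to all honest inputs, including those that have not arrived. By Lemma~\ref{lem:far}, an unseen input can turn the honest ball into an approximation of any half-space around the other honest inputs. This removes the advantage of \MEB validity.

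\begin{theorem}
Let $n>t\ge1$. An asynchronous server can satisfy \MEB validity if and only if $n>(d+2)t$.
\end{theorem}
\begin{proof}
If $n>(d+2)t$, the server waits for $n-t>(d+1)t$ vectors. By Helly's theorem, the convex hulls of all subsets that omit $t$ of these vectors have a common point. This point lies in the convex hull of the honest inputs, and hence in $\MEB(H)$.

Let $n\le(d+2)t$. Distribute $n-t$ nodes over the vertices of a $d$-simplex, with at most $t$ nodes per vertex. Let the other $t$ nodes be Byzantine and silent. At some time, the server outputs a point $y$. Choose a vertex at which the barycentric coordinate of $y$ is positive. Then there is a unit vector $u$ with $\ip{x-y}{u}<0$ for all other vertices $x$.

Consider a second execution in which the nodes at the chosen vertex are Byzantine and send the same vectors as before. The $t$ previously silent nodes are now honest and hold the input $y-Ru$, but their messages arrive only after the decision. The server has the same view and again outputs $y$. By Lemma~\ref{lem:far}, applied with $y$ as the origin, $y\notin\MEB(H)$ for large $R$.
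\end{proof}

\section{Conclusion}

\noindent\textbf{Summary.} Exact \MEB validity needs three nodes for one fault and $(d+1)(t-2)+5$ nodes for $t\ge2$ faults. Up to two faults, an honest majority is thus enough in every dimension, and the ball does not have to be enlarged. From the third fault on, the threshold grows with the dimension, so a relaxation such as that of~\cite{cmms} is unavoidable for large models. Under asynchrony, \MEB validity is no more resilient than convex validity.

\smallskip
\noindent\textbf{Limitations.} Theorem~\ref{thm:upper} is an existence statement. The rule that attains it enumerates all ways of omitting up to $t$ nodes, which is efficient only for small $t$. We do not know whether a valid output can be found in time polynomial in $n$, $d$ and $t$ whenever $n\ge N(d,t)$. Our lower bound uses inputs on many different scales and makes the balls miss each other only narrowly. It leaves open how many faults can be tolerated when the ratio between the largest and the smallest distance among the inputs is bounded. Finally, Lemma~\ref{lem:moments} relies on the Euclidean inner product, and we have not considered other norms.

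\end{document}
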